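# The Existence of an Exact Semidefinite or Completely Positive Relaxation for a Class of Polynomial Optimization Problems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a parametrized class of polynomial optimization problems has a single conic relaxation, of any finite size, that is exact for all its members. The objective of the relaxation may depend on the parameter, but its feasible region may not. We prove that no algorithm answers this question for semidefinite, doubly nonnegative or completely positive relaxations. This holds for box-constrained problems of one fixed, sufficiently large dimension and degree. More precisely, for every recursively enumerable set $W$ of positive integers we construct classes depending polynomially on $\kappa\in[0,1]$ that have an exact relaxation if and only if $\kappa=1/N$ for some $N\in W$. Consequently, the size of a smallest exact relaxation has no computable bound. It is also undecidable whether a spectrahedral shadow lies between two given nested compact convex semialgebraic sets, and whether a given form $p$ has a power substitution $p(x_1^d,\dots,x_n^d)$ that is a sum of squares.

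**Key words:** *exact conic relaxation, Lagrangian-conic relaxation, completely positive programming, spectrahedral shadow, sums of squares, undecidability*

**Mathematics Subject Classification:** *90C22, 90C26, 14P10, 03D35*

## 1 Introduction

Let $p$ be a real form in $n$ variables, and let $\circ$ denote the componentwise product. This paper concerns the class of polynomial optimization problems (POPs)

$$\zeta^*(y)=\min\{\,p(y\circ x)\mid x\in[0,1]^n\,\},\qquad y\in\mathbb R^n_{++}.\tag{1.1}$$

Its members share their feasible region and differ in the scaling of the variables in the objective.

Arima, Kim, Kojima and Toh [1] treat relaxations of quadratic and polynomial problems as linear programs over a cone. In their framework, the convex hull of a suitable nonconvex cone gives an exact relaxation under an explicit condition. For linearly constrained quadratic problems this hull is the completely positive (CPP) cone, as in Burer's theorem [6]. For computation the hull is replaced by a positive semidefinite (PSD) or doubly nonnegative (DNN) cone, and exactness may be lost.

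One would like to know for which classes a better choice of auxiliary variables avoids this loss. We show that there is no effective criterion, even for the classes (1.1).

### 1.1 Our framework

Call a cone $\mathbb K$ *admissible* if it is a finite product of PSD cones and CPP cones. Its *size* is the sum of the orders of the factors. Nonnegativity, second-order cone and DNN constraints can all be written as affine slices of admissible cones.

A *relaxation of the class* (1.1) *over* $\mathbb K$ consists of an affine subspace $L$, points $U(x)\in\mathbb K\cap L$, and objective vectors $Q(y)$ such that

$$\langle Q(y),U(x)\rangle=p(y\circ x)\qquad(x\in[0,1]^n,\ y\in\mathbb R^n_{++}).$$

It is *exact* if

$$\inf\{\,\langle Q(y),U\rangle\mid U\in\mathbb K\cap L\,\}=\zeta^*(y)\qquad\text{for every }y\in\mathbb R^n_{++}.\tag{1.2}$$

This is the usual model in the theory of extended formulations; see, for example, [12]. The data may be arbitrary real numbers, and no regularity is required of the maps $U$ and $Q$. The essential requirement is that $\mathbb K\cap L$ does not depend on $y$.

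We work with forms satisfying the following condition.

**Condition (I)** The form $p$ is nonzero, is nonnegative on $\mathbb R^n_+$, and vanishes at $\mathbf 1=(1,\dots,1)$.

Under this condition $\zeta^*(y)=0$ for every $y$. The optimal values are therefore known, and only the existence of a relaxation is in question.

### 1.2 Contribution

**Theorem 1.1.** *Let $W$ be a recursively enumerable set of positive integers. From a program enumerating $W$ one can construct a form $p_\kappa(x)$ with coefficients in $\mathbb Z[\kappa]$ such that, for every real $\kappa\in[0,1]$, the form $p=p_\kappa$ satisfies Condition (I) and the following assertions are equivalent.*

(i) *$\kappa=1/N$ for some $N\in W$.*

(ii) *$p(x_1^d,\dots,x_n^d)$ is a sum of squares of polynomials for some integer $d\ge1$.*

(iii) *The class (1.1) has an exact relaxation over a PSD cone.*

(iv) *The class (1.1) has an exact relaxation over a CPP cone.*

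(v) *The class (1.1) has an exact relaxation over an admissible cone.*

For nonrecursive $W$, each of (ii)–(v) is undecidable within a single finite-dimensional space of forms. Section 5 draws the consequences for the size of relaxations and for nested convex sets.

The proof uses the Lagrangian function of [1], in which linear equations are aggregated into one square and moved into the objective. We apply it to a linear program whose costs depend on further variables. An exact relaxation then forces a dual solution of that program to be a *finite* sum of monomials in those variables, with rational exponents. We choose the program so that these exponents must trace the run of a counter machine.

### 1.3 Related work

Nemirovski [15] asked whether every convex semialgebraic set is a *spectrahedral shadow*, that is, a linear image of an affine slice of a PSD cone. Helton and Nie [9] proved sufficient conditions, and Scheiderer [18] gave the first counterexamples. Recent examples appear in [16, 17]. Recent positive results for structured quadratic problems include [3, 11].

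The closest work is that of Bodirsky, Kummer and Thom [5]. Their Theorem 3.15 says that the cone of nonnegative polynomials with a prescribed support is a spectrahedral shadow exactly when one power substitution makes all its members sums of squares. They deduce that copositive cones of order at least five are not spectrahedral shadows. The equivalence of (ii) and (iii) above is essentially their criterion, applied to one scaling orbit. We prove a local version by a different argument, because it is needed for CPP factors. Lemma 3.1 adapts the irreducibility argument for the Horn form recalled in [5, Example 3.4]. The passage from relaxations to factorizations follows [7, 21].

Hardness results are known for the exactness of a prescribed relaxation [2] and for finite convergence of the Lasserre hierarchy [20]. Undecidability is known for inequalities that range over objects of unbounded size, such as graphs [8] and operators [13]. In our setting the validity of an inequality is decidable by Tarski's theorem [19]. To our knowledge, undecidability has not previously been established for any of (ii)–(v). The encoding of a counter value $c$ by $2^{-c}$ is a standard device in the study of hybrid systems; see [10].

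### 1.4 Paper outline

Section 2 proves the equivalence of (ii)–(v). Section 3 relates sums of squares to systems of linear inequalities. Section 4 encodes a computation in such a system. Section 5 proves Theorem 1.1 and its consequences, and Section 6 states what remains open.

## 2 Basic Analysis of Exact Relaxations

### 2.1 Notation and symbols

The PSD cone of order $\nu$ is $\mathbb S^\nu_+$. The CPP cone of order $k$ consists of the sums of matrices $uu^T$ with $u\in\mathbb R^k_+$. By Carathéodory's theorem $k(k+1)/2$ terms suffice, so this cone is semialgebraic. For $y\in\mathbb R^n_{++}$, we write $y^{-1}$ for the componentwise inverse.

We use three standard facts from real algebraic geometry [4]. Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is $C^1$ on a dense open subset.

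A *Puiseux polynomial* is a finite real linear combination of monomials $x^a$ with $a\in\mathbb Q^n$, regarded as a function on $\mathbb R^n_{++}$. Distinct monomials are linearly independent. In any number of variables, $\Sigma$ denotes the set of finite sums of squares of Puiseux polynomials. It contains all monomials and is closed under sums, products and substitution of monomials for variables. We write

$$g\preceq h\ \text{ if }\ h-g\in\Sigma,\qquad |g|\preceq h\ \text{ if }\ h\pm g\in\Sigma .$$

The following two observations will be used repeatedly.

**(P1)** Let $s$ be one of the variables of a Puiseux polynomial $g$. If $g=O(s^b)$ as $s\to\infty$ for all fixed values of the other variables, then every exponent of $s$ in $g$ is at most $b$. The same bound as $s\to0$ makes every exponent at least $b$. To see this, fix the other variables where the coefficient of the extreme power is nonzero.

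**(P2)** A nonnegative Puiseux polynomial in one variable belongs to $\Sigma$. Indeed, substituting $s=\sigma^{2d}$ for a suitable $d$ and multiplying by an even power of $\sigma$ gives a polynomial that is nonnegative on $\mathbb R$, hence a sum of squares.

If an ordinary polynomial $p$ equals $\sum_j g_j^2$, then (P1) shows that the $g_j$ have nonnegative exponents. Thus assertion (ii) of Theorem 1.1 is equivalent to $p\in\Sigma$.

### 2.2 Reducing an exact relaxation to a linear image

Write $p=\sum_{\gamma\in\mathcal A}p_\gamma x^\gamma$ with all $p_\gamma\neq0$, and define

$$\mu(x)=(x^\gamma)_{\gamma\in\mathcal A},\qquad \ell_y(u)=\sum_{\gamma\in\mathcal A}p_\gamma y^\gamma u_\gamma,\qquad O(p)=\{u\in\mathbb R^{\mathcal A}\mid \ell_y(u)\ge0\ \text{ for all } y\in\mathbb R^n_{++}\}.$$

Then $\ell_y(\mu(x))=p(y\circ x)$.

**Lemma 2.1.** *Under Condition (I), the class (1.1) has an exact relaxation over $\mathbb K$ if and only if there are an affine subspace $L$ and a linear map $\pi$ with*

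$$\mu([0,1]^n)\subset\pi(\mathbb K\cap L)\subset O(p).\tag{2.1}$$

*Proof.* Given (2.1), choose $U(x)\in\mathbb K\cap L$ over $\mu(x)$, and let $Q(y)$ represent the functional $\ell_y(\pi(\cdot))$. This relaxation is exact.

Conversely, take an exact relaxation. Replacing $L$ by the affine hull of the points $U(x)$ preserves exactness. The vectors $\mu(y)$, $y\in\mathbb R^n_{++}$, span $\mathbb R^{\mathcal A}$. Hence each monomial $x^\gamma$, $\gamma\in\mathcal A$, is a linear combination of finitely many functions $p(y\circ x)$. The corresponding combinations of the $Q(y)$ define a linear map $\pi$ with $\pi(U(x))=\mu(x)$. The functionals $\langle Q(y),\cdot\rangle$ and $\ell_y(\pi(\cdot))$ agree at every $U(x)$, and therefore on $L$. This gives (2.1). □

### 2.3 A limit that is invariant under scaling

We define *large* semialgebraic subsets of $\mathbb R^n_{++}$ by induction. For $n=1$, a set is large if it contains an interval $(0,\epsilon)$. For $n>1$, a set $\Omega$ is large if the set of those $t'\in\mathbb R^{n-1}_{++}$ whose fibre $\{t_n\mid (t',t_n)\in\Omega\}$ is large is itself large.

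A semialgebraic subset of the line is a finite union of points and intervals. Induction on $n$ therefore gives the following properties.

- Exactly one of a semialgebraic set and its complement is large.
- Finite intersections and semialgebraic supersets of large sets are large.
- The box $(0,1]^n$ is large.
- If $\Omega$ is large, then so is $x\circ\Omega$ for every $x\in\mathbb R^n_{++}$.

In particular, a finite semialgebraic partition of a large set has a large part.

Let $\psi$ be a semialgebraic function that is defined and bounded on a large set. There is a unique number $c$ for which $\{t\mid |\psi(t)-c|<\epsilon\}$ is large for every $\epsilon>0$, namely the supremum of those $c'$ for which $\{\psi>c'\}$ is large. We denote it by $\operatorname{Lim}_t\psi(t)$.

This limit respects sums and products, and it is unchanged when $t$ is replaced by $x\circ t$. Its definition is first order. Hence the limit of a semialgebraic family is a semialgebraic function of the parameters.

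**Lemma 2.2.** *Let $\psi:\mathbb R^n_{++}\to\mathbb R$ be semialgebraic. If the functions $x\mapsto\psi(x\circ y)$, $y\in\mathbb R^n_{++}$, span a finite-dimensional space $\mathcal E$, then $\psi$ is a Puiseux polynomial.*

*Proof.* The members of a basis of $\mathcal E$ are all $C^1$ near some common point. Since $\mathcal E$ is invariant under scaling, all its members are $C^1$ everywhere. A finite-dimensional space of functions is closed under pointwise limits, so the operators $D_j=x_j\,\partial/\partial x_j$ map $\mathcal E$ into itself. They commute.

Let $\lambda$ be a complex eigenvalue of $D_j$, with eigenfunction $\varphi$. Multiplying $x_j$ by $s$ multiplies $\varphi(x)$ by $s^\lambda$. The real and imaginary parts of $s^\lambda$ are thus semialgebraic, which forces $\lambda\in\mathbb Q$.

Suppose that $(D_j-\lambda)\varphi_1=\varphi$ for some $\varphi_1$ in the complexification of $\mathcal E$. The same scaling sends $\varphi_1(x)$ to $s^\lambda(\varphi_1(x)+\varphi(x)\log s)$. This would make $\log s$ semialgebraic, which is impossible.

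The $D_j$ are therefore simultaneously diagonalizable with rational eigenvalues. Their joint eigenfunctions are multiples of monomials. □

### 2.4 Replacing completely positive factors by semidefinite factors

**Lemma 2.3.** *Assume Condition (I), and let (2.1) hold for an admissible cone. Then there are a large set $\Omega$, an integer $\nu$, and semialgebraic maps $\widehat U,\widehat V$ with values in $\mathbb S^\nu_+$ such that*

$$p(x\circ y)=\langle \widehat V(y),\widehat U(x)\rangle\qquad(x\in\Omega,\ y^{-1}\in\Omega).\tag{2.2}$$

*Proof.* For $x\in(0,1]^n$, choose semialgebraically a point $U(x)\in\mathbb K\cap L$ over $\mu(x)$. Choose also a decomposition $\sum_j u_j(x)u_j(x)^T$ of each of its CPP blocks, with $u_j(x)\ge0$ and a fixed number of terms. On some large set $\Omega\subset(0,1]^n$, each $u_j(x)$ has a constant support $I_j$.

Form a cone $\mathbb K'$ by replacing each CPP factor with the cone of sums $\sum_jP_j$, where $P_j$ is PSD and supported on $I_j\times I_j$. Then $R=\pi(\mathbb K'\cap L)$ is a spectrahedral shadow containing $\mu(\Omega)$.

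We claim that for $x\in\Omega$ and $U'\in\mathbb K'$,

$$(1-\epsilon)U(x)+\epsilon U'\in\mathbb K\qquad\text{for all sufficiently small }\epsilon>0.\tag{2.3}$$

This is clear in a PSD block. In a CPP block of order $k$, write $P_j=\sum_{i=1}^k w_iw_i^T$ with each $w_i$ supported on $I_j$. With $c=\sqrt{(1-\epsilon)/k}$ and $u=u_j(x)$,

$$(1-\epsilon)uu^T+\epsilon P_j=\frac12\sum_{i=1}^k\sum_{\pm}(cu\pm\sqrt\epsilon\,w_i)(cu\pm\sqrt\epsilon\,w_i)^T .$$

The vector $u$ is positive on $I_j$, so the vectors on the right are nonnegative for small $\epsilon$. Summing over $j$ proves (2.3).

Now let $x=y^{-1}\in\Omega$ and $U'\in\mathbb K'\cap L$. We have $\ell_y(\pi(U(x)))=p(\mathbf 1)=0$. By (2.1) and (2.3), it follows that $\ell_y(\pi(U'))\ge0$. Hence $\ell_y$ has minimum $0$ on $R$ whenever $y^{-1}\in\Omega$.

Write $R=\pi'(\mathbb S^\nu_+\cap L')$. After passing to a face of the PSD cone, we may assume that $L'$ contains a positive definite matrix. Semidefinite duality under Slater's condition gives $\widehat V(y)\in\mathbb S^\nu_+$ such that $\ell_y(\pi'(\cdot))=\langle\widehat V(y),\cdot\rangle$ on $L'$. Select $\widehat V(y)$, and a point $\widehat U(x)\in\mathbb S^\nu_+\cap L'$ over $\mu(x)$, semialgebraically. These maps satisfy (2.2). □

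We can now combine the three lemmas.

**Theorem 2.4.** *For every form $p$ satisfying Condition (I), each of assertions (ii)–(v) of Theorem 1.1 is equivalent to $p\in\Sigma$.*

*Proof.* Assertion (ii) was treated in Section 2.1.

Suppose that $p=\sum_j g_j^2$, where $g_j=\sum_{a\in\mathcal B}g_{ja}x^a$ and $\mathcal B\subset\mathbb Q^n_+$ is finite. Put

$$U(x)=(x^{a+b})_{a,b\in\mathcal B},\qquad Q(y)=\Big(\sum_j g_{ja}g_{jb}\,y^{a+b}\Big)_{a,b\in\mathcal B}.$$

Then $U(x)$ is CPP, $Q(y)$ is PSD, and $\langle Q(y),U(x)\rangle=p(y\circ x)$. These data give an exact relaxation over the PSD cone, the DNN cone and the CPP cone. Thus (iii), (iv) and (v) hold.

Both (iii) and (iv) imply (v), so it remains to derive $p\in\Sigma$ from (v). Lemmas 2.1 and 2.3 give (2.2). For fixed $x,y\in\mathbb R^n_{++}$, the matrix

$$\Gamma_t(x,y)=\widehat V(y\circ t^{-1})^{1/2}\,\widehat U(x\circ t)^{1/2}$$

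is defined for $t$ in a large set, and its squared Frobenius norm is $p(x\circ y)$. Hence the entrywise limit $G(x,y)=\operatorname{Lim}_t\Gamma_t(x,y)$ exists, is semialgebraic, and satisfies $\|G(x,y)\|^2=p(x\circ y)$. Replacing $t$ by $y\circ t$ shows that $G(x,y)=G(x\circ y,\mathbf 1)$.

Let $\psi(x)$ be an entry of $G(x,\mathbf 1)$. For fixed $t$, the corresponding entry of $\Gamma_t(x,y)$ is the inner product of a vector in $\mathbb R^\nu$ depending on $x$ with one depending on $y$. Passing to the limit in determinants gives

$$\det\big(\psi(x^{(i)}\circ y^{(j)})\big)_{i,j=0}^{\nu}=0$$

for all choices of the points $x^{(i)}$ and $y^{(j)}$. The scalings of $\psi$ therefore span a space of dimension at most $\nu$. By Lemma 2.2, $\psi$ is a Puiseux polynomial. Thus $p=\|G(\cdot,\mathbf 1)\|^2\in\Sigma$. □

## 3 The Lagrangian Function of a Parametric Linear Program

Let $\alpha_1,\dots,\alpha_l\in\mathbb R^m$, where $\alpha_1,\dots,\alpha_m$ are the unit coordinate vectors. Let $b_i,e_i$ be Puiseux polynomials in a vector $z$ of positive variables. We study the following system for an unknown $\mathbb R^m$-valued function $h$:

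$$|\alpha_i^Th(z)-b_i(z)|\le e_i(z)\qquad(i=1,\dots,l,\ \text{ all }z).\tag{3.1}$$

A solution is *Puiseux* if its components are Puiseux polynomials. A Puiseux solution is *certified* if (3.1) also holds with $\preceq$ in place of $\le$.

Introduce three positive variables $\xi_{i1},\xi_{i2},\xi_{i3}$ for each inequality, and put

$$Y_i=\xi_{i1}+\xi_{i2}-\xi_{i3},\qquad S_i=\xi_{i1}+\xi_{i2}+\xi_{i3}.$$

Define

$$f(\xi,z)=\Big\|\sum_{i=1}^lY_i\alpha_i\Big\|^2+2\sum_{i=1}^l(b_iY_i+e_iS_i)+\sum_{j=1}^m e_j^2.\tag{3.2}$$

For fixed $z$, this is the Lagrangian function, in the sense of [1], of a linear program in $\xi\ge0$ with the equations $\sum_iY_i\alpha_i=0$. Two variables per inequality would suffice for linear programming duality. The third is included to obtain the next lemma.

**Lemma 3.1.** *Let $g(\xi)$ be a Puiseux polynomial whose terms have nonnegative exponents and total degree at most $1$. If $g$ vanishes on*

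$$Z=\{\xi\in\mathbb R^{3l}_{++}\mid Y_1=\dots=Y_l=0\},$$

*then $g$ is a linear combination of $Y_1,\dots,Y_l$.*

*Proof.* The only permitted monomial in which $\xi_{i3}$ has exponent at least $1$ is $\xi_{i3}$ itself. After subtracting multiples of the $Y_i$, we may assume that these monomials are absent. We show that then $g=0$.

Let $d$ be a common denominator of the exponents, and put $\xi_{i1}=s_i^d$ and $\xi_{i2}=t_i^d$. On $Z$, distinct monomials of $g$ become distinct products

$$\prod_{i=1}^l s_i^{\,j_i}\,t_i^{\,k_i}\,(s_i^d+t_i^d)^{n_i/d},\qquad j_i,k_i,n_i\in\mathbb Z_+,\quad n_i<d.$$

The polynomial $s^d+t^d$ is square-free. By Eisenstein's criterion, $u^d-(s^d+t^d)$ is irreducible over $\mathbb R(s,t)$. Hence the functions $s^jt^k(s^d+t^d)^{n/d}$ with $0\le n<d$ are linearly independent. Their products in disjoint sets of variables are linearly independent as well. All coefficients of $g$ therefore vanish. □

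**Theorem 3.2.** *The function $f$ in (3.2) has the following properties.*

(i) *If (3.1) has a solution, then $f$ is nonnegative.*

(ii) *If (3.1) has a certified solution, then $f\in\Sigma$.*

(iii) *If $f\in\Sigma$, then (3.1) has a Puiseux solution.*

*Proof.* For any $h$, put $\rho_i=\alpha_i^Th-b_i$. Expanding the square gives

$$f=\Big\|\sum_iY_i\alpha_i+h\Big\|^2+2\sum_i\big((e_i-\rho_i)(\xi_{i1}+\xi_{i2})+(e_i+\rho_i)\xi_{i3}\big)+\sum_{j=1}^m(e_j-h_j)(e_j+h_j).\tag{3.3}$$

Assertions (i) and (ii) need the first $m$ inequalities to be bounds centred at zero. **We therefore assume, as part of the definition of (3.1) and of this theorem, that $b_1=\dots=b_m=0$.** Every system used below has this form. Then $\rho_j=h_j$ for $j\le m$, and (3.3) proves (i) and (ii).

(iii) Write $f=\|g\|^2$ for a vector $g$ of Puiseux polynomials in $(\xi,z)$. By (P1), all exponents of $\xi$ in $g$ are nonnegative. Decompose $g=\sum_\delta g_\delta$ according to the total degree $\delta$ in $\xi$.

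As $s\to\infty$, we have $f(s\xi,z)=O(s^2)$, so $g_\delta=0$ for $\delta>1$. For $\xi\in Z$ we have $f(s\xi,z)=O(s)$, so $g_\delta(\xi,z)=0$ whenever $\delta>1/2$ and $\xi\in Z$. Apply Lemma 3.1 to the coefficient of each monomial in $z$ in each component of $\sum_{\delta>1/2}g_\delta$. We obtain

$$g=\sum_{i=1}^lY_i\,u_i(z)+\sum_{0\le\delta\le1/2}g_\delta\tag{3.4}$$

with vectors $u_i$ of Puiseux polynomials.

Comparing the terms of degree two in $\xi$ gives $\langle u_i,u_j\rangle=\alpha_i^T\alpha_j$ for all $i,j$. It follows that $u_i=\sum_{j=1}^m\alpha_{ij}u_j$, because the difference has norm zero. Define $h_j=\langle u_j,g_0\rangle$ for $j\le m$. These are Puiseux polynomials in $z$, and $\alpha_i^Th=\langle u_i,g_0\rangle$.

Next we compare the coefficients of $\xi_{i1}$. By (3.4), this monomial arises in $\|g\|^2$ only as $\xi_{i1}\cdot1$ or as $\xi_{i1}^{1/2}\cdot\xi_{i1}^{1/2}$. The same is true of $\xi_{i3}$. If $\gamma_{ik}(z)$ denotes the coefficient of $\xi_{ik}^{1/2}$ in $g$, then

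$$2(e_i+b_i)=2\alpha_i^Th+\|\gamma_{i1}\|^2,\qquad 2(e_i-b_i)=-2\alpha_i^Th+\|\gamma_{i3}\|^2 .$$

Thus $h$ solves (3.1). □

**Example 3.1.** For a single variable $z$, consider the system

$$|h|\le1,\qquad |h|\le z,\qquad |h-1|\le1/z.$$

It is solved by $h=z/(1+z)$. A Puiseux solution would be constant by (P1), and the last two inequalities would force the values $0$ and $1$. The associated function $f$ is therefore nonnegative but does not belong to $\Sigma$.

## 4 Encoding a Computation in Linear Inequalities

### 4.1 Counter machines with weights

A counter machine has finitely many states, $k$ counters with values in $\mathbb Z_+$, and finitely many rules. A rule $r$ consists of:

- a source state $q(r)$ and a target state $q'(r)$;
- a guard, which requires each counter to be zero, requires it to be positive, or leaves it unrestricted;
- an update $\delta_r\in\{-1,0,1\}^k$, which decreases only counters required to be positive;
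- an output, which is the letter $\mathtt 1$, the letter $\#$, or nothing.

Exactly one rule applies to each state and vector of counter values. The machine starts in a state $q_0$ with all counters zero, and it runs forever.

Counter machines compute all partial recursive functions [14]. We can therefore construct one that prints blocks $\mathtt 1^N\#$, where $N$ ranges over exactly the given set $W$. The machine may eventually become silent. We add a counter that every rule increments, so that no vector of counter values occurs twice. We also record the parity of the step in the state, so that $q(r)\ne q'(r)$ for every rule.

Encode the counter values $c$ by $a=(2^{-c_1},\dots,2^{-c_k})\in[0,1]^k$. The guard of $r$ becomes a box

$$P_r=\prod_{j=1}^k[\underline a_{rj},\overline a_{rj}],$$

whose factors are $\{1\}$, $[0,1/2]$ and $[0,1]$ in the three cases. The update becomes $a\mapsto\theta_r\circ a$, where $\theta_{rj}=2^{-\delta_{rj}}$. Two distinct rules with the same source make opposite demands on some counter, so their boxes are disjoint.

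Let $(q_t,a_t)$ be the configuration at time $t\ge0$, and let $r_t$ be the rule applied to it. The vectors $a_t$ are pairwise distinct.

Fix $\kappa\in[0,1]$. According as $r$ prints $\mathtt 1$, prints $\#$, or prints nothing, let $M_r$ be

$$\frac14\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad\frac14\begin{pmatrix}1&-\kappa\\0&0\end{pmatrix},\qquad\text{or}\qquad\frac14\begin{pmatrix}1&0\\0&1\end{pmatrix}.$$

Define $v_0=(1/2,0)^T$ and $v_{t+1}=M_{r_t}v_t$. Each $M_r$ has operator norm at most $1/2$ for the $1$-norm, so

$$\sum_{t\ge0}\|v_t\|_1\le1.\tag{4.1}$$

**Lemma 4.1.** *Only finitely many $v_t$ are nonzero if and only if $\kappa N=1$ for some $N\in W$.*

*Proof.* Up to positive factors, printing $\mathtt 1^N$ changes $(u,0)^T$ into $(u,Nu)^T$. Printing $\#$ then gives $((1-\kappa N)u,0)^T$. The matrices for $\mathtt 1$ and for no output are invertible. Hence the vector first becomes zero exactly when a block with $\kappa N=1$ is completed, and it stays zero afterwards. □

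### 4.2 An estimate that is uniform in the exponent

For $s,w\in\mathbb R^k_{++}$ and one further variable $\tau>0$, put

$$B_r(s)=\prod_{j=1}^k\big(s_j^{\underline a_{rj}}+s_j^{\overline a_{rj}}\big),\qquad E(s,w)=\prod_{i=1}^k(1+s_i+w_i)\cdot\sum_{j=1}^k\Big(\tau+\frac1\tau\Big(\frac{s_j}{w_j}-1\Big)^2\Big).$$

Both belong to $\Sigma$. Note that $E(w,w)\to0$ as $\tau\to0$.

**Lemma 4.2.** *Let $a\in[0,1]^k$ be rational.*

(i) *If $a\in P_r$, then $s^a\preceq B_r(s)$.*

(ii) *$|s^a-w^a|\preceq E(s,w)$.*

*Proof.* (i) By (P2), $s_j^{a_j}\preceq s_j^{\underline a_{rj}}+s_j^{\overline a_{rj}}$. Such relations between members of $\Sigma$ can be multiplied.

(ii) For any Puiseux polynomial $g$,

$$\tau+\tau^{-1}g^2\pm g=\tau^{-1}\big((\tau\pm g/2)^2+3g^2/4\big)\in\Sigma.$$

Also $(\sigma^{a_j}-1)^2\preceq(\sigma-1)^2$ by (P2). Substituting $\sigma=s_j/w_j$, we obtain

$$\big|(s_j/w_j)^{a_j}-1\big|\preceq\tau+\tau^{-1}(s_j/w_j-1)^2.$$

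Now use the telescoping identity

$$s^a-w^a=\sum_{j=1}^k\Big(\prod_{i<j}s_i^{a_i}\prod_{i\ge j}w_i^{a_i}\Big)\big((s_j/w_j)^{a_j}-1\big).$$

As in (i), each monomial in the first parentheses is $\preceq\prod_i(1+s_i+w_i)$. The assertion follows. □

### 4.3 The system of inequalities

Give each rule $r$ its own vector of variables $z_r\in\mathbb R^k_{++}$, and let $z=(\tau,w,(z_r)_r)$. We write $w_{[r]}=(w_1^{\theta_{r1}},\dots,w_k^{\theta_{rk}})$, so that $w_{[r]}^a=w^{\theta_r\circ a}$. Let $\chi_q$ equal $1$ for $q=q_0$ and $0$ otherwise.

The unknowns are functions $h_r(z)\in\mathbb R^2$, one for each rule. For every rule $r$ and every state $q$ we require, in both components,

$$|h_r|\le B_r(z_r),\tag{4.2}$$

$$\Big|\sum_{q(r)=q}h_r-\sum_{q'(r)=q}M_rh_r-\chi_q\,w^{a_0}v_0\Big|\le\sum_{q(r)=q}E(z_r,w)+\sum_{q'(r)=q}E(z_r,w_{[r]}).\tag{4.3}$$

This is a system of the form (3.1). Its first $m$ inequalities are (4.2), and they are centred at zero. It can be written down from the list of rules, without running the machine.

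**Theorem 4.3.** *For every $\kappa\in[0,1]$, the system (4.2)–(4.3) has the following properties.*

(i) *It has a solution.*

(ii) *If $\kappa N=1$ for some $N\in W$, then it has a certified solution.*

(iii) *If it has a Puiseux solution, then $\kappa N=1$ for some $N\in W$.*

*Proof.* (i), (ii) Define

$$h_r(z)=\sum_{t:\,r_t=r}z_r^{a_t}\,v_t.\tag{4.4}$$

By (4.1) and Lemma 4.2(i), the series converges absolutely and satisfies (4.2).

To check (4.3), note that

$$\chi_q\,w^{a_0}v_0=\sum_{t:\,q_t=q}w^{a_t}v_t-\sum_{t:\,q_{t+1}=q}w^{a_{t+1}}v_{t+1}.$$

Since $M_{r_t}v_t=v_{t+1}$ and $w^{a_{t+1}}=w_{[r_t]}^{a_t}$, the expression inside the absolute value in (4.3) equals

$$\sum_{t:\,q_t=q}\big(z_{r_t}^{a_t}-w^{a_t}\big)v_t-\sum_{t:\,q_{t+1}=q}\big(z_{r_t}^{a_t}-w_{[r_t]}^{a_t}\big)v_{t+1}.$$

Lemma 4.2(ii) and (4.1) now give (4.3), which proves (i).

Under the hypothesis of (ii), all these sums are finite by Lemma 4.1. The same estimates then hold with $\preceq$, so (4.4) is a certified solution.

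(iii) Let $(h_r)$ be a Puiseux solution. By (4.2) and (P1), $h_r$ depends only on $z_r$, and its exponents lie in $P_r$.

Fix a state $q$. In (4.3), substitute $z_r=w$ if $q(r)=q$, and $z_r=w_{[r]}$ if $q'(r)=q$. These substitutions are compatible because $q(r)\ne q'(r)$. The left side does not involve $\tau$, and the right side tends to zero with $\tau$. Hence

$$\sum_{q(r)=q}h_r(w)=\chi_q\,w^{a_0}v_0+\sum_{q'(r)=q}M_r\,h_r(w_{[r]}).\tag{4.5}$$

For $a\in\mathbb Q^k$, let $c(q,a)\in\mathbb R^2$ be the coefficient of $w^a$ on the left of (4.5). The function $c$ has finite support. At most one rule $r$ satisfies $q(r)=q$ and $a\in P_r$. If there is one, then $c(q,a)$ is the coefficient of $z_r^a$ in $h_r$. Otherwise $c(q,a)=0$.

Consider the space of $\mathbb R^2$-valued functions of $(q,a)$ with finite norm $\sum_{q,a}\|c(q,a)\|_1$. Define a linear operator $T$ on it as follows. If there is a rule $r$ as above, $T$ multiplies the vector at $(q,a)$ by $M_r$ and moves it to $(q'(r),\theta_r\circ a)$. Otherwise it discards that vector. Vectors arriving at the same point are added. Then $\|T\|\le1/2$.

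Comparing coefficients in (4.5) gives $c=c_0+Tc$, where $c_0$ takes the value $v_0$ at $(q_0,a_0)$ and vanishes elsewhere. Consequently

$$c=\sum_{t\ge0}T^tc_0.$$

The function $T^tc_0$ takes the value $v_t$ at $(q_t,a_t)$ and vanishes elsewhere. The points $(q_t,a_t)$ are distinct and $c$ has finite support, so only finitely many $v_t$ are nonzero. Lemma 4.1 completes the proof. □

## 5 Applications to Polynomial Optimization Problems

### 5.1 Proof of Theorem 1.1

Let $f_\kappa$ be the function (3.2) associated with (4.2)–(4.3). Its exponents lie in $\frac12\mathbb Z$, and its coefficients lie in $\mathbb Q[\kappa]$. It is nonzero for every $\kappa$, since its part of degree zero in $\xi$ is $2\sum_rB_r^2$. By Theorems 3.2 and 4.3, $f_\kappa$ is nonnegative for $\kappa\in[0,1]$, and

$$f_\kappa\in\Sigma\iff \kappa=1/N\ \text{ for some }N\in W.\tag{5.1}$$

We obtain $p_\kappa$ in three steps.

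1. Replace every variable by its square. Multiply by a monomial and a positive integer to obtain a polynomial with coefficients in $\mathbb Z[\kappa]$.
2. Multiply by $(\omega-1)^2$, where $\omega$ is a new variable.
3. Homogenize with one more variable, treating $\kappa$ as a coefficient.

Each step preserves nonnegativity and membership in $\Sigma$. Steps 1 and 3 can be reversed by monomial substitutions and by multiplication with positive multiples of monomials, so they also preserve nonmembership.

For step 2, suppose that $(\omega-1)^2f=\sum_jg_j^2$, where $f$ does not involve $\omega$. Each $g_j$ vanishes at $\omega=1$. Dividing by $(\omega-1)^2$ and letting $\omega\to1$ gives

$$f=\sum_j\Big(\frac{\partial g_j}{\partial\omega}\Big|_{\omega=1}\Big)^2\in\Sigma.$$

Thus (5.1) holds with $p_\kappa$ in place of $f_\kappa$. Step 2 ensures that $p_\kappa(\mathbf 1)=0$, and nonnegativity extends to $\mathbb R^n_+$ by continuity. Condition (I) holds, and Theorem 2.4 gives the equivalence of (i)–(v). □

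### 5.2 Consequences

**Corollary 5.1.** *There are integers $n$ and $D$ for which the following hold. In (i) and (ii), the input is a form $p$ of degree $D$ in $n$ variables that has integer coefficients and satisfies Condition (I).*

(i) *Each of the properties (ii)–(v) in Theorem 1.1 is undecidable.*

(ii) *Among the inputs for which an exact relaxation over an admissible cone exists, the least size of such a cone is not bounded by any computable function of the input length.*

(iii) *No algorithm decides, given compact convex semialgebraic sets $A\subset B$ described by formulas with rational coefficients, whether there is a spectrahedral shadow $R$ with $A\subset R\subset B$. This remains true in ambient dimension at most $\binom{n+D-1}{D}$.*

*Proof.* Apply Theorem 1.1 to a recursively enumerable set $W$ that is not recursive. Given $N$, take $p=p_{1/N}$ and clear denominators. This proves (i).

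(ii) For a fixed admissible cone, the existence of $L$ and $\pi$ satisfying (2.1) is a first-order sentence over the reals. It is therefore decidable [19]. There are finitely many admissible cones of each size. A computable bound on the size would thus decide membership in $W$.

(iii) Take $A=\operatorname{co}\mu([0,1]^n)$ and $B=O(p)\cap[0,1]^{\mathcal A}$. Descriptions of these sets can be computed from $p$. Intersecting a spectrahedral shadow with a box gives a spectrahedral shadow. By Lemma 2.1, a shadow therefore lies between $A$ and $B$ exactly when (1.1) has an exact relaxation over a PSD cone, that is, when $N\in W$. □

**Remark 5.1.** The corollary also applies to quadratically constrained problems. Introduce a variable $u_\gamma$ for each monomial of degree at most $D$. Impose $u_0=1$, the bounds $0\le x\le1$, and the bilinear equations that express each nonconstant monomial as some $x_j$ times a monomial of lower degree. Then (1.1) becomes a class of linear objectives over one compact set defined by quadratic equations and bounds. The feasible points and objective values correspond bijectively, so the notion of an exact relaxation is unchanged.

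**Remark 5.2.** The proof of Corollary 5.1(ii) shows that the inputs with an exact relaxation can be enumerated. By (i), the remaining inputs cannot. Hence every sound system of mechanically checkable proofs misses some class (1.1) that has no exact relaxation.

## 6 Concluding Remarks

Whether one prescribed relaxation with semialgebraic data over $\mathbb Q$ is exact for a class (1.1) can be decided by quantifier elimination. We have shown that whether *some* semidefinite or completely positive relaxation is exact cannot be decided, even in fixed dimension and degree. When one exists, its least size can exceed every computable bound.

Two questions are not settled here. First, our classes contain only a semialgebraic family of objectives, so the sets $A$ and $B$ in Corollary 5.1(iii) need not coincide. We have not proved that it is undecidable whether one given convex semialgebraic set is a spectrahedral shadow. Second, our forms have degree greater than two. For quadratic objectives over a polytope an exact CPP relaxation always exists [1, 6]. We do not know whether the existence of an exact semidefinite relaxation is decidable for semialgebraic classes of such objectives.
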